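# THE SMALL-DEPTH COMPLEXITY OF THE MOTIF FINDING PROBLEM

Claude

*Autonomous unpublished manuscript*

In the VM model of the planted motif problem, each of $n$ random DNA sequences of length $m$ contains a copy of a motif of length $L$, with each letter mutated with probability $\frac34-\epsilon$. We ask how much computation is needed to find the motif. Let $\epsilon$ and $\ell$ be constants and $L=\lceil\ell\ln m\rceil$. Assume that $\ell$ is large enough for a copy to stand out when the motif is known, and that $5\epsilon^{-2}\ln L\le n\le m^{o(1)}$. We define an explicit exponent $\Phi$ and give a progressive filtering algorithm that finds the motif in time $m^{\Phi+\delta}$, for any $\delta>0$. The algorithm also has constant-depth circuits of that size. We then prove, with no complexity assumption, that circuits of depth $o(\ln m/\ln\ln m)$ need size $m^{\Phi/2-o(1)}$. When $\epsilon\to0$ and $\ell\epsilon^2\to\infty$, the upper and lower exponents have ratio tending to one, and both are asymptotic to
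$$\Psi(\theta)=\max_{j\ge1}\Big(j+1-\frac{\theta(j-1)(j+2)}2\Big),\qquad \theta=\frac{128}{27}\,\ell\epsilon^4 .$$
In this regime the lower bound also holds for the number of processors of a parallel machine with shared memory that runs for $o(\ln m/\ln\ln m)$ steps.

## 1. INTRODUCTION

Regulatory sites in DNA are often sought as short patterns that recur, with errors, in a set of related sequences. Pevzner and Sze [1] turned this task into a benchmark by planting mutated copies of a motif in random sequences. Many algorithms have been tested on it, including random projection [2] and the pruning of tuples of $L$-mers [3]. The statistical limits of the task have also been studied [4, 5].

Less is known about the computation it requires. The worst-case problem has an approximation scheme [6] and is hard in the parameterized sense [7, 8], but these results do not concern planted instances. For planted instances with a small constant mutation rate, Fu, Fu and Xue [9] recover motifs of logarithmic length in nearly quadratic time.

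Liu, Ma and Wang [10] consider every mutation rate $\frac34-\epsilon$. Their Selecting One Voting algorithm takes time quadratic in $m$, and its guarantee needs $L>\frac98\epsilon^{-4}\log(3m/\epsilon)$. However, a copy already stands out against the true motif when $L$ is of order $\epsilon^{-2}\ln m$. To reach shorter motifs they enumerate $k$-tuples of $L$-mers, at cost about $m^{k+1}$. They reduce this cost by *progressive filtering*, which keeps only promising partial tuples and is evaluated by experiment. This leaves three questions. How fast can filtering be if it must find the motif? Is the length $\epsilon^{-4}\ln m$ an artifact of the analysis? Could a different method do much better?

We give a bound for the first question, and answer the other two for computations of small depth. Throughout, $L=\lceil\ell\ln m\rceil$, the constants $\epsilon,\ell$ satisfy condition (1) below, and $5\epsilon^{-2}\ln L\le n\le m^{o(1)}$.

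First, we give a filtering algorithm that finds the motif with probability $1-o(1)$ and has exponent arbitrarily close to an explicit number $\Phi$ (Theorem 3.1). Its guarantee does not need the hypothesis, made in [10], that the motif minimizes the total distance to the sequences. We prove that property instead.

Second, we prove an unconditional lower bound for polynomial-size circuits of depth $o(\ln m/\ln\ln m)$ (Theorem 4.1). If such a circuit does too little work, planting the motif almost never changes its output. The lower exponent is at least $\Phi/2$ for every mutation rate. Only wires that carry a 1 are charged, so the bound extends to parallel machines with hash tables and arbitrary local computation.

Finally, we show that the two exponents are both asymptotic to $\Psi(\theta)$ when $\epsilon\to0$ and $\ell\epsilon^2\to\infty$ (Theorem 5.1). This covers the range between the two lengths above, apart from its lower end, where the bounds agree within a factor two. In the limit $\epsilon\to0$ with $\theta$ fixed, the small-depth exponent equals 2 exactly when $L\ge\frac{27}{256}\epsilon^{-4}\ln m$. Below this length it grows like $1/(2\theta)$. To our knowledge, these are the first matching bounds on the cost of finding a planted motif.

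Our lower bound builds on Rossman's method for $k$-clique [11]. From it we take the use of random restrictions to bound higher-order sensitivity, and the search for a gate that first combines too much of the planted structure. Nearly matching upper bounds for subgraph problems are due to Amano [12] and Rosenthal [14], and Li, Razborov and Rossman [13] developed the general lower bound. Related constant-depth bounds for orthogonal vectors appear in [15, 16].

Motifs differ from cliques in having no independent edges that can be planted one at a time. All copies are correlated through one hidden string. Our main new step is to bound the cost of *combining* two overlapping tuples of copies by a conditional hypercontractive inequality. This is what makes the bounds meet. Hypercontractivity has earlier been used for lower bounds on locality-sensitive hashing [17]. The idea of filtering the remaining sequences after each choice occurs in [3], and the compression of lists by hashing in constant depth occurs in [14].

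## 2. MODELS

### 2.1. The VM Model and the Exponent

Let $\Sigma=\{A,C,G,T\}$. Fix $0<\epsilon<\frac34$ and $\ell>0$, and put $\rho=\frac43\epsilon$ and $L=\lceil\ell\ln m\rceil$. Unless stated otherwise, limits are taken as $m\to\infty$.

A *copy* of a letter equals that letter with probability $\mu=\frac14+\epsilon$, and equals each other letter with probability $\frac14-\frac\epsilon3$. The motif $c\in\Sigma^L$ is uniform, and $c_1,\dots,c_n$ are obtained by copying its letters independently. The *background* $X$ consists of $n$ independent uniform sequences of length $m$. The input sequence $s_i$ is the $i$-th background sequence with $c_i$ written over it at an independent uniform position.

We write $d(t,y)$ for Hamming distance, and $d(t,s_i)$ for the least distance from $t$ to an $L$-mer of $s_i$. For $J\subseteq[n]$, let $c_J=(c_i)_{i\in J}$.

Let $Y_1,Y_2,\dots$ be copies of one uniform letter $Y_0$. Measuring mutual information in nats, put
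$$\Delta_0=0,\qquad \Delta_j=I(Y_{j+1};Y_1,\dots,Y_j).$$
By exchangeability, $\Delta_j$ is nondecreasing. The copies eventually determine $Y_0$, so $\Delta_j$ tends to $I(Y_0;Y_1)=\mathrm{KL}(\mu\|\frac14)$, where KL is the binary divergence. Our standing assumption is
$$\ell\cdot \mathrm{KL}(\mu\|\tfrac14)>1. \tag{1}$$
It says that a typical copy is closer to $c$ than all the background $L$-mers of its sequence. Define
$$w_j=1-\ell\Delta_j,\qquad f(j)=w_0+\dots+w_{j-1},\qquad \Phi_j=f(j)+w_{j-1},$$
with $f(0)=0$. Informally, once $j$ copies are known, about $m^{w_j}$ candidates remain for the next one.

The $w_j$ are nonincreasing, and by (1) they are eventually negative. Let $k$ be the least index with $w_k\le0$. For $j\ge k$ we have $\Phi_{j+1}-\Phi_j=2w_j-w_{j-1}\le0$. We can therefore define
$$\Phi=\max_{1\le j\le k}\Phi_j=\max_{j\ge1}\Phi_j\ \ge\ \Phi_1=2 .$$

### 2.2. Shallow Circuits

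Each input letter is given by four bits, exactly one of which is 1. A circuit may use AND and OR gates of any fan-in. It may also use *local gates*, which compute arbitrary Boolean functions of $(\ln m)^{O(1)}$ bits. Its size is its number of wires.

**Definition 2.1.** A circuit family is *shallow* if it has polynomial size, depth $o(\ln m/\ln\ln m)$ and $m^{o(1)}$ output bits. Its *work* is the expected number of wires that carry a 1 on the uniform input $X$.

Work is at most size. It is a variant of the energy measure of [18].

### 2.3. Basic Estimates

Extend each $s_i$ in both directions by independent uniform letters. Let $y_{i,u}$ be the $L$-mer that starts $u$ places to the right of the planted copy, so that $y_{i,0}=c_i$. Let $Z_r=(c[r],c_1[r],\dots,c_n[r])$ be the $r$-th column. The first lemma shows that $L$-mers overlapping the copy behave like background.

**Lemma 2.1.** *Let $\varphi\ge0$ satisfy $\frac14\sum_{x\in\Sigma}\varphi(z,x)=1$ for every $z$. For $u\ne0$,*
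$$\mathbb E\prod_{r=1}^L\varphi(Z_r,y_{i,u}[r])=1 .$$

**Proof.** Let $u>0$. Condition on the columns with index less than $r+u$ and on the first $r-1$ letters of $y_{i,u}$. This determines $Z_r$ and the first $r-1$ factors. The letter $y_{i,u}[r]$ is either $c_i[r+u]$ or a new background letter, so it is uniform. Hence the $r$-th factor has conditional mean 1. For $u<0$, reverse the order of the columns. □

For disjoint $J,D\subseteq[n]$, define
$$\Lambda(y_D\mid y_J)=4^{|D|L}\Pr(c_D=y_D\mid c_J=y_J).$$
This likelihood ratio is a product over columns.

**Lemma 2.2.** *Fix $j=|J|$, $j'=|J\cup D|$ and $\gamma>0$. With probability $1-m^{-\Omega(1)}$,*
$$\big|\log_m\Lambda(c_D\mid c_J)-\big(|D|-f(j')+f(j)\big)\big|\le\gamma .$$

**Proof.** The logarithm of $\Lambda(c_D\mid c_J)$ is a sum of $L$ independent bounded terms. By the chain rule each has mean $\Delta_j+\dots+\Delta_{j'-1}$. Apply Hoeffding's inequality [19]. □

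In the next lemma all implied constants are absolute.

**Lemma 2.3.** *Let $Y_0$ have any distribution $\pi$ on $\Sigma$, and let $U$ consist of $j\ge1$ copies of $Y_0$. Suppose $\sigma=\rho\sqrt j\le\frac12$. Put $R_x(U)=\Pr(U\mid Y_0=x)/\Pr(U)$.*

*(a) If $q\ge1$ and $q\sigma^2\le1$, then $\|R_x-1\|_q=O(\sigma\sqrt q)$.*

*(b) $\Delta_j=\frac32j\rho^4(1+O(\sigma))$.*

**Proof.** (a) Let $n_x$ count the occurrences of $x$ in $U$, and let $\tau=\ln\frac{1+3\rho}{1-\rho}\le5\rho$. Then
$$R_x=e^{\tau n_x}\Big/\sum_{x'}\pi(x')e^{\tau n_{x'}} .$$
With $V=\tau(\max_xn_x-\min_xn_x)$, this gives $|R_x-1|\le Ve^V$.

Given $Y_0$, the means of the four counts differ by at most $\rho j\le\sqrt j$. By Hoeffding's inequality, $\Pr(V>5\sigma(1+2z))\le8e^{-2z^2}$ for $z\geq 0$. Hence $\|V\|_{2q}=O(\sigma\sqrt q)$ and $\|e^V\|_{2q}=e^{O(1+q\sigma^2)}=O(1)$. Hölder's inequality gives (a).

(b) Take $\pi$ uniform. Given $U$, another copy equals $x$ with probability $\frac14(1+\rho(R_x-1))$, and $|R_x-1|\le3$. Expanding the divergence from the uniform distribution gives
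$$\Delta_j=\tfrac12\rho^2(1+O(\rho))\,\mathbb E(R_x-1)^2 .$$
Let $z_x=\tau(n_x-j/4)$. These four numbers sum to zero, and $R_x=4e^{z_x}/\sum_{x'}e^{z_{x'}}$ has bounded second derivatives in them. So $R_x-1=z_x+O(V^2)$. We have $\|V^2\|_2=O(\sigma^2)$ and
$$\mathbb Ez_x^2=\tfrac3{16}\tau^2j\big(1+(j-1)\rho^2\big)=3\sigma^2(1+O(\sigma)).$$
Thus $\mathbb E(R_x-1)^2=3\sigma^2(1+O(\sigma))$. □

## 3. ALGORITHMS

The algorithm uses only $n_0=\lceil5\epsilon^{-2}\ln L\rceil$ sequences, so in this section $n=n_0$. It generates candidate alignments, takes a vote in each, and returns the best result.

### 3.1. Voting

We first show that no wrong pattern can score as well as the planted alignment.

**Lemma 3.1.** *With probability $1-o(1)$, every $t\in\Sigma^L\setminus\{c\}$ satisfies $\sum_id(t,s_i)>\sum_id(c,c_i)$.*

**Proof.** Write $A(t,y)=L-d(t,y)$. It suffices to show that
$$\sum_i\max_{|v|<m}A(t,y_{i,v})<\sum_iA(c,c_i)\qquad\text{for all }t\ne c .$$
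By (1), choose $\beta>0$ with $\mu-4\beta>\frac14$ and $\ell\,\mathrm{KL}(\mu-4\beta\|\frac14)>1$. For $u\neq0$, Lemma 2.1 shows that $A(c,y_{i,u})$ has the moment generating function of $\mathrm{Bin}(L,\frac14)$. By Chernoff's bound, with probability $1-o(1)$ we have, for all $i$,
$$A(c,c_i)\ge(\mu-\beta)L,\qquad A(c,y_{i,u})\le(\mu-4\beta)L\quad(0<|u|\le2m). \tag{2}$$

Let $D(t,u)$ be the number of $r\in[L]$ for which $r+u\notin[L]$ or $t[r]\ne c[r+u]$. Then
$$|A(t,y_{i,v})-A(c,y_{i,v-u})|\le D(t,u),\qquad \mathbb E[A(t,y_{i,u})\mid c]\le\mu L-\epsilon D(t,u).$$

*Patterns near a shift of $c$.* Suppose $t\ne c$ and $D=D(t,u)\le\beta L$ for some $u$. Then $D\ge1$ and $|u|\le D$. Under (2), we have $A(t,y_{i,u})\ge(\mu-2\beta)L$, while $A(t,y_{i,v})\le(\mu-3\beta)L$ for $v\ne u$. So each maximum is attained at $v=u$.

Given $c$, the difference $\sum_i[A(c,c_i)-A(t,y_{i,u})]$ is a sum of at most $2nD$ independent terms in $[-1,1]$, with total mean at least $\epsilon nD$. It is nonpositive with probability at most $e^{-\epsilon^2nD/4}\le L^{-5D/4}$. At most $(2D+1)(4L)^D\le(12L)^D$ pairs $(t,u)$ have this value of $D$. The sum over $D\ge1$ is $o(1)$.

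*All other patterns.* Suppose $D(t,v)>\beta L$ for every $v$, and put $\lambda=\epsilon\beta/8$. Given $c$, the probability that $\max_{|v|<m}A(t,y_{i,v})\ge(\mu-4\lambda)L$ is $e^{-\Omega(L)}$. This follows from Hoeffding's inequality for $|v|<L$, and from the choice of $\beta$ for $|v|\ge L$.

These events are independent for different $i$. More than $\lambda n$ of them occur with probability at most $2^ne^{-\Omega(nL)}=o(4^{-L})$, since $n\to\infty$. So with probability $1-o(1)$, every such $t$ has total at most $(\mu-3\lambda)nL$. With probability $1-o(1)$, the planted total is at least $(\mu-\lambda)nL$. □

### 3.2. Progressive Filtering with Tables

The filter of [10] keeps one list of good tuples. We instead keep, for each partial tuple, a table of surviving $L$-mers from every remaining sequence. The tables shrink as the tuple grows.

Let $q$ be the least index with $w_q<0$, and choose $\gamma>0$ with $w_q+2\gamma<0$. Let $N_j$ be the least number among $1,2,4,\dots$ that is at least $m^{\min(1,w_j+2\gamma)}$. Then $N_0\ge m$, each $N_{j+1}$ divides $N_j$, and $N_q=1$.

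An $L$-mer $y$ *passes the test of* $a_1,\dots,a_j$ if
$$\Lambda(y\mid a_1,\dots,a_j)\ge m^{1-w_j-\gamma}.$$

> **Algorithm 1**
>
> **Input** Sequences $s_1,\dots,s_n$ and the parameters $L,\epsilon,\gamma$.
> **Output** A motif of length $L$.
>
> 1. For each $i$, make a table $T_i$ with $N_0$ slots. Put the $L$-mer at position $h$ of $s_i$ in slot $h$.
> 2. Call Search with the empty tuple and these tables.
> 3. Output a recorded string of least cost.
>
> **Search**$(a_1,\dots,a_j;\ T_{j+1},\dots,T_n)$
>
> 4. If $j=q$, each table has one slot. If none is empty, call their entries $a_{q+1},\dots,a_n$, and record a columnwise majority string $t$ of $a_1,\dots,a_n$ with cost $\sum_id(t,a_i)$. In either case, return.
> 5. For each nonempty slot of $T_{j+1}$, with entry $a_{j+1}$, do Steps 6 and 7.
> 6. For each $i>j+1$, make a table $T_i'$ with $N_{j+1}$ slots. Consider the entries of $T_i$ that pass the test of $a_1,\dots,a_{j+1}$ and lie in slots congruent to $h$ modulo $N_{j+1}$. If they consist of exactly one distinct string, put it in slot $h$ of $T_i'$. Otherwise leave that slot empty.
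> 7. Call Search$(a_1,\dots,a_{j+1};\ T'_{j+2},\dots,T'_n)$.

**Fig. 1.** Progressive filtering with tables.

**Lemma 3.2.** *With probability $1-o(1)$, Step 4 is reached with the alignment $c_1,\dots,c_n$.*

**Proof.** Fix $1\le j\le q$ and $i>j$. By Lemma 2.2, $c_i$ passes the test of $c_1,\dots,c_j$ with probability $1-m^{-\Omega(1)}$. By Lemma 2.1 and Markov's inequality, any other $L$-mer of $s_i$ passes with probability at most $m^{-(1-w_j-\gamma)}$.

At most $N_0/N_j-1\le2m^{1-w_j-2\gamma}$ other positions are congruent to the planted one modulo $N_j$. So the probability that one of them passes is at most $2m^{-\gamma}$.

Take a union bound over $i$ and $j$. In a table with $N_j$ slots, slot $h$ can only hold an $L$-mer from a position congruent to $h$. By induction on $j$, the branch $a_1=c_1,\dots,a_j=c_j$ exists, and $c_i$ remains in its table for every $i>j$. □

Lemmas 3.1 and 3.2 lead to the upper bound.

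**Theorem 3.1.** *Assume (1) and $n\ge5\epsilon^{-2}\ln L$, and let $\delta>0$. For small enough $\gamma$, Algorithm 1, applied to $n_0$ of the sequences, outputs $c$ with probability $1-o(1)$ in time $O(m^{\Phi+\delta})$. It can be implemented by AND/OR/NOT circuits of constant depth and size $O(m^{\Phi+\delta})$.*

**Proof.** By Lemma 3.2, some record has cost at most $\sum_id(c,c_i)$. Every table entry is an $L$-mer of its own sequence. So by Lemma 3.1, every record of least cost has $t=c$.

For $1\le j\le q$, there are at most $N_0\cdots N_{j-1}$ tuples of length $j$. Each needs at most $nN_{j-1}$ tests. The total is
$$O\big(n\,m^{f(j)+w_{j-1}+2(j+1)\gamma}\big)\le m^{\Phi+2(q+1)\gamma+o(1)} .$$
Each test and each vote takes polylogarithmic time. The finitely many column values of $\ln\Lambda$ can be rounded to within $\gamma/(4\ell)$, which affects only the constants in Lemma 3.2.

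For the circuit, lay out the whole search tree, and mark a branch as dead if it chooses an empty slot. A test, a majority letter and a cost are each determined by a constant number of sums of polylogarithmically many bits. Such sums have constant-depth circuits of size $m^{o(1)}$: repeatedly add groups of $\lceil\sqrt{\ln m}\rceil$ numbers by truth tables.

Encode letters as in the input, and encode empty slots and failed entries by zeros. Step 6 is then a bitwise OR, because the OR is a valid encoding exactly when one distinct string is present. In Step 3, one OR for each of the $nL+1$ possible costs identifies the least cost. Another OR over the records of that cost gives $c$. The depth is constant because $q$ is. □

## 4. LOWER BOUNDS

Throughout this section $n=m^{o(1)}$, and a shallow family is fixed. Put
$$\eta=\min\{1,K\rho\sqrt k\},\qquad p=1+\eta,$$
where $K$ is the absolute constant of Lemma 4.3. Choose $\kappa\le k$ with $\Phi_\kappa=\Phi$. Then $w_0,\dots,w_{\kappa-1}$ are positive.

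### 4.1. Nodes and Sensitive Sets

Replace each gate by a balanced binary tree whose leaves are its incoming wires. For an AND or OR gate, an inner node computes the AND or OR of the leaves below it. For a local gate, it computes the tuple of those leaves. In each case the value of the gate is a function of the root.

We call the vertices of these trees *nodes*, and write $g\ne0$ if some bit of the value of $g$ is 1. A nonzero node lies above a wire carrying a 1, and the trees have depth $O(\ln m)$. Hence
$$\sum_{\text{nodes }g}\Pr(g(X)\ne0)\le O(\ln m)\cdot\text{work}. \tag{3}$$

Condition on the planted positions modulo $L$. The possible sites in sequence $i$ are then $m^{1-o(1)}$ disjoint intervals, which we call *blocks*. The true site $b_i$ is uniform among them. All estimates below are uniform in this conditioning.

Let $X'$ be an independent uniform filling of all the blocks. For a set $B$ of blocks, let $X^B$ be $X$ with the blocks in $B$ taken from $X'$. We call $B$ *sensitive* for $g$ if the function $B'\mapsto g(X^{B'})$, on subsets $B'\subseteq B$, depends on every member of $B$. Let $Q(g)$ be the number of sensitive sets of size between 1 and $\kappa$.

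We use Håstad's switching lemma [20] in the following form (see [21, Section 4.4]).

**Lemma 4.1.** *Let $F$ be a DNF or CNF of width at most $W$. Leave each variable free independently with probability $\zeta\le\frac15$, and fix the others uniformly. Then the decision-tree depth of the restricted function is at least $\lambda$ with probability at most $(5\zeta W)^\lambda$.*

**Lemma 4.2.** *Uniformly over all nodes and outputs $g$,*
$$\mathbb E\,Q(g)^2\le m^{o(1)}\Pr(g(X)\ne0)+m^{-\omega(1)} .$$

**Proof.** Take two independent uniform fillings of the blocks, and one uniform filling of the other positions. Give each block a selector bit that chooses between its two fillings. For fixed fillings, the circuit is a circuit in the selector bits, whose inputs are literals or constants.

Let $H$ be the depth and let $v\ge1$ bound the fan-in of local gates. Put $\lambda=\lceil\ln^2m\rceil$ and $\zeta=1/(10v\lambda)$. Apply $H$ successive random restrictions with parameter $\zeta$.

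Suppose all gates below some level have decision trees of depth at most $\lambda$. Then each gate at that level, and each partial AND or OR inside it, is a DNF or CNF of width at most $v\lambda$. By Lemma 4.1, the next restriction reduces its decision-tree depth to at most $\lambda$, except with probability $2^{-\lambda}$. The circuit has polynomial size. So with probability $1-m^{-\omega(1)}$, every node and output ends with a decision tree of depth at most $v\lambda$. Call this event $\mathcal G$.

Let $\Gamma$ be the set of blocks left free, and give their selector bits uniform values as well. Let $X$ be the selected filling and $X'$ the unselected one. Then $X$, $X'$ and $\Gamma$ are independent, $X$ and $X'$ are uniform, and each block lies in $\Gamma$ independently with probability $\zeta^H=m^{-o(1)}$.

Assume $\mathcal G$, let $B\subseteq\Gamma$ be sensitive, and let $B'\subsetneq B$. Some block of $B\setminus B'$ must be queried by the decision tree on one of the inputs $X^{B''}$ with $B''\subseteq B'$. Otherwise changing the blocks of $B\setminus B'$ would never change the path taken. So $B$ can be built one block at a time, with at most $2^\kappa v\lambda$ choices at each step. Hence at most $Q_0=\kappa(2^\kappa v\lambda)^\kappa$ of the sets counted by $Q(g)$ lie in $\Gamma$.

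Always $Q(g)\le\kappa(nm)^\kappa$. Taking the expected number of counted sets inside $\Gamma$, given $X$ and $X'$, we obtain
$$\zeta^{H\kappa}Q(g)\le Q_0+\kappa(nm)^\kappa\Pr(\text{not }\mathcal G\mid X,X').$$
Thus $Q(g)\le Q_1+\Xi$, where $Q_1=m^{o(1)}$ is a number, $\Xi\ge0$ and $\mathbb E\,\Xi=m^{-\omega(1)}$. In particular,
$$\mathbb E\,Q(g)^2\le Q_1\,\mathbb E\,Q(g)+m^{-\omega(1)} .$$

Finally, if a nonempty set $B$ is sensitive, then $g(X^{B'})\ne0$ for some $B'\subseteq B$. Exchanging $X$ and $X'$ on $B'$ preserves their joint distribution and the sensitivity of $B$. Therefore
$$\mathbb E\,Q(g)\le2^\kappa\,\mathbb E\big[Q(g)\mathbf 1_{g(X)\ne0}\big]\le2^\kappa Q_1\Pr(g(X)\ne0)+m^{-\omega(1)} .$$
Combining the last two displays proves the lemma. □

### 4.2. The Cost of Combining Two Tuples

The next lemma says that two disjoint groups of copies are nearly independent when we consider one event about each group. This remains true after we condition on other copies.

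**Lemma 4.3.** *There is an absolute constant $K$ with the following property. Let $J,D_1,D_2\subseteq[n]$ be disjoint, with $1\le|D_1|,|D_2|\le k$. Condition on any value of $c_J$. If the event $A_r$ depends only on $(b_{D_r},c_{D_r})$ for $r=1,2$, then*
$$\Pr(A_1\cap A_2)\le\big(\Pr(A_1)\Pr(A_2)\big)^{1/p}.$$

**Proof.** Given $c_J$, the columns are independent. In one column, the motif letter $Y_0$ has some distribution $\pi$. Let $U_1$ and $U_2$ be its copies indexed by $D_1$ and $D_2$. They are independent given $Y_0$. We claim that, for $U=U_1$ or $U=U_2$ and every function $\varphi$,
$$\big\|\mathbb E[\varphi(U)\mid Y_0]\big\|_2\le\|\varphi(U)\|_p . \tag{4}$$
For $p=2$ this is Jensen's inequality. Otherwise $\eta=K\rho\sqrt k<1$. Put $\varphi_0=\varphi-\mathbb E\varphi$ and $p'=p/(p-1)\le2/\eta$. In the notation of Lemma 2.3,
$$\mathbb E[\varphi\mid Y_0=x]=\mathbb E\varphi+\mathbb E[\varphi_0(R_x-1)],$$
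and the last term has mean zero under $\pi$.

Here $\sigma\le\eta/K$. For $K\ge2$, Lemma 2.3(a) applies with $q=p'$ and gives $\|R_x-1\|_{p'}^2=O(\eta/K^2)$. This is at most $\eta$ when $K$ is large. By Hölder's inequality,
$$\big\|\mathbb E[\varphi\mid Y_0]\big\|_2^2\le(\mathbb E\varphi)^2+(p-1)\|\varphi-\mathbb E\varphi\|_p^2 .$$
The inequality of Ricard and Xu [22] states that, for $1<p\le2$, the right side is at most $\|\varphi\|_p^2$. This proves (4).

By Cauchy–Schwarz, all nonnegative $\varphi$ and $\psi$ now satisfy
$$\mathbb E[\varphi(U_1)\psi(U_2)]\le\|\varphi(U_1)\|_p\,\|\psi(U_2)\|_p .$$
The same inequality holds for the sites $b_{D_1}$ and $b_{D_2}$, which are independent. It passes to products of independent pairs, by integrating out one pair at a time. Apply it to the indicators of $A_1$ and $A_2$. □

For a nonempty $J\subseteq[n]$, let $A(g,J)$ be the event that $\{b_i:i\in J\}$ is sensitive for $g$ when each block $b_i$ is refilled with $c_i$ in place of $X'$.

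Fix $0<\gamma<1$. Let $\mathcal T$ be the event that the estimate of Lemma 2.2 holds for all disjoint $J,D$ with $|J\cup D|\le\kappa$. There are $m^{o(1)}$ such pairs, so $\Pr(\mathcal T)=1-o(1)$.

**Lemma 4.4.** *(a) If $1\le|J|\le\kappa$, then*
$$\Pr(A(g,J)\cap\mathcal T)\le m^{-f(|J|)+\gamma+o(1)}\,\mathbb E\,Q(g).$$
*(b) If $|J_1|,|J_2|\le\kappa<|J_1\cup J_2|$, then*
$$\Pr\big(A(g_1,J_1)\cap A(g_2,J_2)\cap\mathcal T\big)\le m^{-\Phi/p+3\gamma+o(1)}\,\mathbb E\big(Q(g_1)+Q(g_2)\big)^2 .$$

**Proof.** (a) Each choice of sites $b_J$ has probability $m^{-|J|+o(1)}$. Each value of $c_J$ allowed by $\mathcal T$ has at most $m^{|J|-f(|J|)+\gamma}$ times its uniform probability. Replace $c_J$ by the uniform filling $X'$ and sum over the sites.

(b) Put $J=J_1\cap J_2$, $D_r=J_r\setminus J$, $j=|J|$ and $j_r=|J_r|$. Both $D_1$ and $D_2$ are nonempty. Let $A_r$ be the intersection of $A(g_r,J_r)$ with the event
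$$\Lambda(c_{D_r}\mid c_J)\le m^{|D_r|-f(j_r)+f(j)+\gamma}.$$

For a choice $b$ of sites in the sequences of $J$, let $Q_b$ be the part of $Q(g_1)+Q(g_2)$ contributed by sets whose blocks in those sequences are exactly $b$. Then $\sum_bQ_b\le Q(g_1)+Q(g_2)$.

Condition on $X$, on $b_J=b$ and on $c_J=y$. Put
$$\nu=\mathbb E[Q_b\mid X,\ X'=y\text{ on }b].$$
The change of measure in (a), applied only to the sequences in $D_r$, gives
$$\Pr(A_r\mid X,b,y)\le m^{-f(j_r)+f(j)+\gamma+o(1)}\,\nu .$$
By Lemma 4.3,
$$\Pr(A_1\cap A_2\mid X,b,y)\le m^{-(f(j_1)+f(j_2)-2f(j))/p+2\gamma+o(1)}\,\nu^{2/p}.$$
Since $Q_b$ is a nonnegative integer and $1\le2/p\le2$, Jensen's inequality gives
$$\nu^{2/p}\le\mathbb E[Q_b^2\mid X,\ X'=y\text{ on }b].$$

Now average over $X$, over $b$, and over the values $y$ allowed by $\mathcal T$. As in (a), the average of the last expression is at most
$$m^{-f(j)+\gamma+o(1)}\sum_b\mathbb E\,Q_b^2\le m^{-f(j)+\gamma+o(1)}\,\mathbb E\big(Q(g_1)+Q(g_2)\big)^2 .$$
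Because $f(j)\ge0$ and $p\ge1$,
$$f(j)+\frac{f(j_1)+f(j_2)-2f(j)}p\ge\frac{f(j_1)+f(j_2)-f(j)}p .$$

It remains to bound the numerator. The difference $f(j_2)-f(j)=w_j+\dots+w_{j_2-1}$ has at least $\kappa+1-j_1$ terms. All are positive, and the first has index $j\le j_1-1$. Since the $w$'s are nonincreasing, the difference is at least $w_{j_1-1}+\dots+w_{\kappa-1}$. Hence
$$f(j_1)+f(j_2)-f(j)\ge f(\kappa)+w_{j_1-1}\ge f(\kappa)+w_{\kappa-1}=\Phi. \qquad\square$$

We can now prove the lower bound.

**Theorem 4.1.** *Assume (1) and $n=m^{o(1)}$, and let $\delta>0$. Suppose a shallow family has work at most $m^{\Phi/(1+\eta)-\delta}$. Then, with probability $1-o(1)$, its output on $s_1,\dots,s_n$ equals its output on the background $X$. In particular, it finds $c$ with probability $o(1)$.*

**Proof.** Fix $X$, the sites and the copies. For $S\subseteq[n]$, plant only the copies $c_i$ with $i\in S$. This makes every input, node and gate $g$ a function of $S$. Its *core* is the set of indices on which this function depends. If the core is a nonempty set $J$, then $A(g,J)$ holds.

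An input bit has a core of size at most 1. A wire has the core of its source, and the core of a gate lies in that of its root. The core of an inner node lies in the union of the cores of its two children.

Suppose some core has size greater than $\kappa$, and take the first in topological order. It belongs to an inner node. The children $g_1,g_2$ of this node have cores $J_1,J_2$ as in Lemma 4.4(b).

Sum that bound over the inner nodes and over the $m^{o(1)}$ choices of $J_1,J_2$. By Lemma 4.2 and (3), the probability that this happens together with $\mathcal T$ is at most
$$m^{-\Phi/p+3\gamma+o(1)}\cdot\text{work}+o(1).$$
This is $o(1)$ if we choose $\gamma<\min(1,\delta/3)$.

Next, $f(j)\ge1$ for $1\le j\le\kappa$. By Lemmas 4.4(a) and 4.2, the probability that $\mathcal T$ holds and some output has a core of size between 1 and $\kappa$ is at most $m^{-1+\gamma+o(1)}=o(1)$.

So with probability $1-o(1)$ every output has an empty core, and takes the same value for $S=[n]$ as for $S=\emptyset$. The last assertion follows because $X$ is independent of $c$. □

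### 4.3. Parallel Machines

Consider a parallel random access machine with $P$ processors, a shared memory of polynomial size, and words of polylogarithmic length. Initially the memory holds the input and is otherwise zero. In one step a processor reads a cell, performs an arbitrary computation, and writes a cell. Concurrent reads are allowed, and concurrent writes are combined by bitwise OR. The processors may use random bits.

**Corollary 4.1.** *Assume (1), $n=m^{o(1)}$ and $\Phi/(1+\eta)>1$. If such a machine runs for $o(\ln m/\ln\ln m)$ steps and finds $c$ with probability bounded away from zero, then $P\ge m^{\Phi/(1+\eta)-o(1)}$.*

**Proof.** We may assume that $P$ is polynomial and, by averaging, that the random bits are fixed. The state of a processor is determined by the polylogarithmically many bits it has read. So local gates can compute its actions.

Fix $\gamma>0$. We route requests through trees of arity $\lceil m^\gamma\rceil$ and constant depth, with a register of polylogarithmic length at each vertex.

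- Each processor has a tree whose leaves correspond to the cells. A register copies the flagged request from its parent if the address lies below it, and is zero otherwise.
- Each cell has a tree of OR gates that collects the corresponding leaves of all the processors.
- The answer to a read goes back down the cell's tree. It is copied only into vertices through which a request passed, and is then collected by ORs in the processor's tree.

A request makes $O(1)$ registers nonzero, and each register feeds $m^{\gamma+o(1)}$ wires. At most $nm+P\ln m$ cells are ever nonzero. This gives a shallow family of work $(P+nm)m^{\gamma+o(1)}$. Apply Theorem 4.1 and let $\gamma\to0$. □

## 5. WEAK MOTIFS

Fix any $n=n(m)$ with $5\epsilon^{-2}\ln L\le n\le m^{o(1)}$. Let $e^*$ be the infimum of the numbers $e$ for which some shallow family of work $O(m^e)$ finds $c$ with probability $1-o(1)$. Recall that
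$$\theta=\tfrac{128}{27}\ell\epsilon^4=\tfrac32\ell\rho^4,\qquad \Psi(\theta)=\max_{j\ge1}\Big(j+1-\frac{\theta(j-1)(j+2)}2\Big).$$
The expression in the maximum increases by $1-\theta(j+1)$ from $j$ to $j+1$. So the maximum is attained at $j=\max(1,\lfloor1/\theta\rfloor)$, and $\Psi(\theta)\ge\max(2,\frac1{2\theta})$.

**Theorem 5.1.** *Under (1), $\Phi/2\le e^*\le\Phi$. Moreover, if $\xi=\epsilon+1/(\epsilon\sqrt\ell)$ is below an absolute constant, then (1) holds and*
$$e^*=(1+O(\xi))\,\Psi(\theta),$$
*with an absolute implied constant. Both statements also hold if $e^*$ is defined by the size of constant-depth AND/OR/NOT circuits.*

**Proof.** For either definition, Theorems 3.1 and 4.1 give $\Phi/(1+\eta)\le e^*\le\Phi$, and $\eta\le1$.

Let $j_*=\lceil2/\theta\rceil$. Then $\rho\sqrt{j_*}\le\rho+\rho\sqrt{2/\theta}=O(\xi)$. By Lemma 2.3(b),
$$\ell\Delta_j=\theta j(1+O(\xi))\qquad(j\le j_*).$$
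For small $\xi$ this gives $w_{j_*}<0$. Hence (1) holds, $k\le j_*$, and $\eta=O(\xi)$.

For $j<j_*$ we have $\theta j<2$, so $w_j=1-\theta j+O(\xi)$. Summing gives
$$\Phi_j=j+1-\frac{\theta(j-1)(j+2)}2+O(\xi j_*)\qquad(1\le j\le j_*).$$
The maxima defining $\Phi$ and $\Psi$ are both attained in this range, and $j_*=O(\Psi(\theta))$. Thus $\Phi=(1+O(\xi))\Psi(\theta)$. □

**Table 1.** The limit of the optimal small-depth exponent as $\epsilon\to0$ with $\theta$ fixed.

| Range of $\theta$ | $\Psi(\theta)$ |
|---|---|
| $\theta\ge1/2$ | $2$ |
| $1/3\le\theta\le1/2$ | $3-2\theta$ |
| $1/4\le\theta\le1/3$ | $4-5\theta$ |
| $1/5\le\theta\le1/4$ | $5-9\theta$ |
| small $\theta$ | $1/(2\theta)+O(1)$ |

The first row shows that, in this limit, the quadratic cost of Selecting One Voting cannot be improved in small depth. Exponent 2 can be kept down to the length $\frac{27}{256}\epsilon^{-4}\ln m$, which is about a tenth of the length required in [10], and no further.

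For small $\theta$, about $1/\theta$ copies must be known before the next one stands out. Enumerating them costs about $m^{1/\theta}$. Filtering halves this exponent, and asymptotically no shallow computation improves on that.

The formulas can also be compared with the experiments of [10]. At their parameters $m=600$, $L=15$ and $\epsilon=0.48$, we get $\ell\Delta_1\approx0.50$, so $f(2)\approx1.5$. The predicted number $m^{f(2)}$ of surviving pairs agrees with the list size $m^{1.5}$ recommended there. This is only an illustration, since our theorems are asymptotic.

## 6. CONCLUSION

For motifs of logarithmic length that satisfy (1), and for $5\epsilon^{-2}\ln L\le n\le m^{o(1)}$, we determined the small-depth exponent of the VM model within a factor two. For weak motifs with $\ell\epsilon^2\to\infty$ we determined it asymptotically, and a form of progressive filtering attains it. In this range of $n$, additional sequences do not improve the asymptotic exponent.

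Three questions remain open here. The first is the exact exponent at a fixed mutation rate, where hashing can exploit the correlation between two tuples. The second is the effect of polynomially many sequences, which our lower bound does not cover. The third is the cost for unrestricted sequential algorithms. Fast matrix multiplication finds correlated pairs of sufficiently long vectors in subquadratic time [23], so we do not claim that the lower bound holds without the restriction on depth.
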